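\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\bcfw}{\textsc{Bcfw}\xspace}
\newcommand{\algo}{\textsc{Ap-Bcfw}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Parallel and Distributed\\
Block-Coordinate Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}
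\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence guarantee of Wang et
al.\ for asynchronous parallel block-coordinate Frank-Wolfe. The guarantee has
three parts: a primal rate, a duality-gap rate, and a bound on the effect of
delays. Both rates follow from one inequality for the slack between the error
and an explicit envelope. For delays, we average over the random block and
exchange the order of two derivatives. This replaces the original
load-balancing argument and gives one bound that implies both original ones.
For some mini-batch sizes, the original rates understate the effect of the
initial error. We obtain the original primal bound for exactly those sizes at
which it is true. For the others we correct one coefficient, optimally up to a
factor of four.
\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) method~\citep{frank1956,jaggi2013} minimizes a smooth
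convex function using only linear minimization over the feasible set. It is well
suited to \emph{block-separable} problems
\begin{equation}\label{eq:problem}
  \min_{x\in\cM}\ f(x),\qquad \cM=\cM_1\times\dots\times\cM_n,
\end{equation}
with compact convex $\cM_i\subset\R^{m_i}$, because the linear subproblem then
splits into one subproblem per block,
\begin{equation}\label{eq:oracle}
  \min_{s_{(i)}\in\cM_i}\ \ip{s_{(i)}}{\nabla_{(i)}f(x)}.
\end{equation}
The block-coordinate method \bcfw of \citet{lacoste2013} solves one random
subproblem per iteration. \citet{wang2016} introduced \algo, which updates
$\tau$ blocks at once and accepts answers computed from outdated iterates. Their
main result is that \algo converges at rate $O(1/k)$ in objective value (their
Theorem~1) and in duality gap (their Theorem~2), with a constant governed by the
\emph{expected} delay (their Theorem~4).

Their proof treats the three parts by different means. The primal rate comes
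from an induction on a rational function of $k$. The gap rate needs a summation
by parts, in which the differences of the weights are computed and the primal
rate is inserted into each term. The delay bounds need three lemmas and two
separate arguments, one of which imports the maximum load of balls in
bins~\citep{raab1998,mitzenmacher2001} in three regimes.

\textbf{Contributions.} We prove all three parts using only elementary calculus
and convexity.
\begin{list}{$\bullet$}{\leftmargin=1em}
\item One inequality, \eqref{eq:slack}, gives both rates. It shows that a slack
  stays nonnegative, which is the primal rate, and it telescopes, which is the
  gap rate. Inexact oracles and line search are included.
\item One estimate covers bounded and unbounded delays, in any norm. It does not
  count repeated updates of a block, so the load balancing and its case analysis
  disappear, together with their logarithmic losses.
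\item Small examples show where the original statements need repair. The step
  size must be capped at $1$, the initial error needs a larger coefficient when
  $\tau(1-\tau/n)>2$, and the Lipschitz constant in the delay bound must be read
  as the original proof uses it. The first two repairs change nothing when
  $\tau=1$.
\end{list}
We now describe the closest earlier work and what we take from it.

\textbf{Randomized block Frank-Wolfe.} Our starting point, the descent
inequality~\eqref{eq:descent}, is that of~\citep{lacoste2013,wang2016}; we
rederive it. The shortest later analysis we know is by \citet{zhang2017}, who
observed that the step size of~\citep{wang2016} can exceed $1$. For feasible
steps they get a primal bound by dividing the descent inequality by the squared
step size and summing. They bound the smallest gap by a second sum over a tail
of the iterations, whose starting point is then optimized. They do not treat
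inexact oracles, the weighted average gap, or delays. Their primal argument is
already brief, and our savings lie mostly in the other two parts.
\citet{braun2024} analyze deterministic block selection, which is a different
model.

\textbf{Potential arguments.} Subtracting the anticipated rate from a recursion
is a classical device, used for example by \citet{chung1954}. Weighted
telescoping is standard in primal-dual analyses of batch
FW~\citep{freund2016,martinez2025}. We combine the two. After the subtraction,
the telescoping needs only the sign of the slack and the monotonicity of the
weights.

\textbf{Asynchronous algorithms.} Viewing a delayed answer as an inexact one is
the idea of~\citep{wang2016}. Averaging over the random coordinate is known to
soften the effect of delays in coordinate descent~\citep{liu2015,traore2022}.
There one assumes a ``restricted'' Lipschitz constant, which bounds the change
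of the whole gradient when one block moves. Our Lemma~\ref{lem:swap} derives a
bound of this kind from the hypothesis used in~\citep{wang2016}.
\citet{zhuo2019} study asynchronous stochastic FW with bounded delays and no
block structure.

\textbf{Notation.} The function $f$ is convex and continuously differentiable
near $\cM\subset\R^m$, and $x^*$ solves~\eqref{eq:problem}. We write $x_{(i)}$
for block $i$ of $x$. The vector $x_{[i]}\in\R^m$ agrees with $x$ on block $i$
and is zero elsewhere, and $x_{[S]}=\sum_{i\in S}x_{[i]}$. The set $\cM-\cM$
consists of all differences of points of $\cM$. The history
$x^{(0)},\dots,x^{(k)}$ is denoted by $\cF_k$. Theorem numbers
of~\citep{wang2016} refer to the arXiv version.

\section{Algorithm}
In \algo, workers repeatedly pick a random block, solve~\eqref{eq:oracle} at
their copy of the iterate, and send the answer to a server.
Algorithm~\ref{alg:main} shows the server's side. As in the analysis
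of~\citep{wang2016}, the mini-batch $S_k$ is uniform among the subsets of $[n]$
of size $\tau$, given $\cF_k$.

\begin{algorithm}[ht]
\caption{\algo~\citep{wang2016}, with the step size capped at $1$}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x^{(0)}\in\cM$ and $\tau\in[n]$.
\FOR{$k=0,1,2,\dots$}
\STATE 1. Collect answers $s_{(i)}\in\cM_i$ for a set $S_k$ of $\tau$ distinct
  blocks.
\STATE 2. Let $\gamma_k=\min\big\{1,\ \frac{2n\tau}{\tau^2k+2n}\big\}$.
\STATE 3. Let $x^{(k+1)}=x^{(k)}+\gamma_k\big(s_{[S_k]}-x^{(k)}_{[S_k]}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{line search variant} uses in Step~3 a step in $[0,1]$ that minimizes
$f$. In both variants, $\gamma_k$ always denotes the capped number of
Step~2.\footnote{We index the steps as in the proofs of~\citep{wang2016}. The
pseudocode there leaves $x^{(k)}$ with the step of index $k+1$. Our three
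theorems also hold for that shifted sequence, since it too satisfies
\eqref{eq:steps} and $\gamma_t\le2\gamma_k$ for $t\ge k/2$.}

Section~\ref{sec:conv} states the rates, Section~\ref{sec:batch} shows how
mini-batching affects their constant, and Section~\ref{sec:delay} treats delays.
The proofs of the three theorems make up Appendix~\ref{app:conv}.

\subsection{Main convergence results}\label{sec:conv}
We use three definitions from~\citep{wang2016}. The \textbf{set curvature}
$C_f^{(S)}$ is the least constant such that
\begin{equation}\label{eq:curv}
  f\big(x+\gamma(s_{[S]}-x_{[S]})\big)\le
  f(x)+\gamma\ip{s_{[S]}-x_{[S]}}{\nabla f(x)}+\frac{\gamma^2}{2}C_f^{(S)}
\end{equation}
for all $x,s\in\cM$ and $\gamma\in[0,1]$. Its average over the sets of size
$\tau$ is denoted by $C_f^\tau$ and assumed finite.

The answers form an \textbf{approximate linear minimizer} with parameter
$\delta\ge0$ if, for every $k$,
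\begin{equation}\label{eq:approx}
  \E\,e_k\le\frac{\delta\gamma_kC_f^\tau}{2},\qquad\text{where}\quad
  e_k=\max_{s'\in\cM}\ip{s_{[S_k]}-s'_{[S_k]}}{\nabla f(x^{(k)})}.
\end{equation}
This expectation is unconditional.

The \textbf{surrogate duality gap} is
\[
  g(x)=\max_{s\in\cM}\ip{x-s}{\nabla f(x)}=\sum_{i=1}^n g^{(i)}(x),\qquad
  g^{(i)}(x)=\max_{s\in\cM}\ip{x_{[i]}-s_{[i]}}{\nabla f(x)}.
\]
Put $h_k=\E f(x^{(k)})-f(x^*)$ and $g_k=\E\,g(x^{(k)})$. Taking $s=x^*$ and
using convexity gives $g_k\ge h_k\ge0$.

\begin{theorem}[Primal Convergence]\label{thm:primal}
Assume~\eqref{eq:approx}. For Algorithm~\ref{alg:main}, with or without line
search, and all $k\ge0$,
\[
  h_k\le\frac{2nC}{\tau^2k+2n},
\]
where $C=n(1+\delta)C_f^\tau+\rho h_0$ and
$\rho=\max\big\{1,\frac{\tau}{2}\big(1-\frac{\tau}{n}\big)\big\}$.
\end{theorem}

\begin{theorem}[Primal-Dual Convergence]\label{thm:gap}
In the same setting, for all $K\ge1$,
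\[
  \min_{1\le k\le K}g_k\le\frac{2}{K(K+1)}\sum_{k=1}^Kkg_k
  \le\frac{6nC}{\tau^2(K+1)}.
\]
\end{theorem}

\textbf{Relation with the original statements:} Theorems~1 and~2
of~\citep{wang2016} assert these bounds with $1$ in place of $\rho$. The
curvature term is the same for all $n$ and $\tau$. The whole bound is the same
when $\tau(1-\tau/n)\le2$, which includes $\tau\le2$ and $\tau\ge n-2$.

\textbf{Dependence on initialization:} If $h_0\le n(1+\delta)C_f^\tau/\tau$,
the term $\rho h_0$ can be omitted (Remark~\ref{rem:warm}). The original bounds
then hold for every $\tau$.

\subsection{Effect of mini-batching}\label{sec:batch}
An iteration changes only a fraction $\tau/n$ of the blocks. This limits how
fast the initial error can be removed, even for a linear objective.

\begin{proposition}\label{prop:lower}
Let $\cM=[0,1]^n$, $f(x)=\frac1n\sum_ix_i$ and $x^{(0)}=(1,\dots,1)$. Use exact
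answers and any steps in $[0,1]$, and replace $\rho$ in $C$ by a number $\rho'$.
\begin{enumerate}
\item If $\tau(1-\tau/n)>2$, the bound of Theorem~\ref{thm:primal} fails for
  $\rho'=1$.
\item The bound of Theorem~\ref{thm:primal} requires $\rho'\ge\rho/4$, and that
  of Theorem~\ref{thm:gap} requires $\rho'\ge\tau(1-\tau/n)/24$.
\end{enumerate}
\end{proposition}

For instance, with $n=10$ and $\tau=5$, line search gives $h_1=1/2$, while the
original bound is $4/9$. Theorem~\ref{thm:primal} therefore recovers the
original primal bound for exactly the pairs $(n,\tau)$ at which it is valid. The
original gap bound fails once $\tau(1-\tau/n)>24$. For values between $2$ and
$24$ we prove it only with the factor $\rho\le12$ on $h_0$.

Removing the cap does not rescue the original bound. For $\tau\ge2$, the
uncapped first step sends $\tau$ coordinates of this example to $1-\tau<0$.
Adding $\Lambda\sum_i\min\{x_i,0\}^2$ to $f$ changes nothing on $\cM$, yet
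$f(x^{(1)})\to\infty$ as $\Lambda\to\infty$.

\subsection{Convergence with delayed updates}\label{sec:delay}
Suppose now that the answer for $i\in S_k$ solves~\eqref{eq:oracle} exactly, but
at an earlier iterate $x^{(k-d_i)}$. We use the model of~\citep{wang2016}. Delays
are independent copies of a random variable $\varkappa$ with mean $\kappa$,
independent of the blocks and of the past, and answers older than $k/2$ are
discarded. Thus, given $\cF_k$ and $S_k$, every $d_i$ has the same law $p_k$,
that of $\varkappa$ conditioned on $\varkappa\le k/2$. The mean of $p_k$ is at
most $\kappa$. Blocks in one mini-batch may have different delays.

Fix any norm on $\R^m$, and let
\[
  D^j=\max\big\{\norm{u_{[S]}}:\ u\in\cM-\cM,\ |S|\le j\big\}
\]
be the largest diameter of $j$ blocks. Let $L$ be a Lipschitz constant of the
block gradients, in the sense that
\begin{equation}\label{eq:lip}
  \ip{v_{[i]}}{\nabla f(x)-\nabla f(y)}\le L\,\norm{v_{[i]}}\,\norm{x-y}
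  \qquad(x,y\in\cM,\ v\in\R^m,\ i\in[n]).
\end{equation}
This is the property of the constant $L^1_{\norm{\cdot}}$ that the proof
in~\citep{wang2016} uses. The formula displayed there for $L^1_{\norm{\cdot}}$
involves only moves within one block. With that formula the delay bound is false
(Example~\ref{ex:lip}).

\begin{theorem}[Delayed Updates]\label{thm:delay}
For Algorithm~\ref{alg:main} without line search, the delayed answers
satisfy~\eqref{eq:approx} with
\begin{equation}\label{eq:delta}
  \delta C_f^\tau=4\tau LD^1\Delta,\qquad \Delta=\frac{\kappa\tau}{n}D^n.
\end{equation}
Moreover $\Delta\le\kappa D^\tau$, and if $\varkappa\le\kappa_{\max}$ almost
surely, then $\Delta\le\max\{1,\tau\kappa_{\max}/n\}\,\E D^{\varkappa\tau}$.
\end{theorem}

Only the product $\delta C_f^\tau$ enters the rates. So
Theorems~\ref{thm:primal} and~\ref{thm:gap} hold under delays with
\[
  C=nC_f^\tau+4\kappa\tau^2LD^1D^n+\rho h_0.
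\]

\textbf{Relation with the original statement:} Theorem~4 of~\citep{wang2016}
gives~\eqref{eq:delta} with $\Delta$ replaced by $\kappa D^\tau$ or, for bounded
delays, by a multiple of $\E D^{\varkappa\tau}$. Theorem~\ref{thm:delay} implies
both versions. The multipliers in the second compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Regime & \citet{wang2016} & Theorem~\ref{thm:delay}\\ \hline
$\tau\kappa_{\max}<n/\log n$ & $3\log n/\log(n/(\tau\kappa_{\max}))$ & $1$\\
\hline
$\tau\kappa_{\max}=O(n\log n)$ & $O(\log n)$ &
  $\max\{1,\tau\kappa_{\max}/n\}$\\ \hline
$\tau\kappa_{\max}\gg n\log n$ & $(1+o(1))\,\tau\kappa_{\max}/n$ &
  $\tau\kappa_{\max}/n$\\ \hline
\end{tabular}
\end{center}

\textbf{Why load balancing is not needed:} The original proof bounds the error
of each block by the distance $\norm{x^{(k)}-x^{(k-d)}}$. A good bound on this
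distance must know how often one block was updated, which leads to the maximum
load. We sum the errors over the blocks first. By the symmetry of second
derivatives, the sum is controlled by
$\sum_i\norm{x^{(k)}_{[i]}-x^{(k-d)}_{[i]}}$. Each block update adds at most its
own length to this quantity, whichever block it hits.

\section{Conclusion}
The convergence guarantee of \algo follows from a comparison between the descent
inequality and an explicit envelope, together with one average over the blocks.
The resulting delay bound involves only the mean delay and implies the earlier
bound for bounded delays. The averaging relies on the delay law being the same
for all blocks. It would be useful to extend it to systems in which some blocks
are consistently slower than others.

\appendix
\section{Convergence analysis}\label{app:conv}
We abbreviate
\[
  \alpha=\frac{\tau}{n},\qquad a=\frac{2n}{\tau^2},\qquad
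  c=\rho a=\max\Big\{a,\frac1\alpha-1\Big\},\qquad
  Q=\frac{(1+\delta)C_f^\tau}{\alpha^2}.
\]
Then $aC=2Q+ch_0$. Theorem~\ref{thm:primal} says that $h_k\le aC/(k+a)$, and
Theorem~\ref{thm:gap} says that $\sum_{k=1}^Kkg_k\le\frac32KaC$. The effective
step $\eta_k=\alpha\gamma_k\le1$ has reciprocal $\max\{1/\alpha,(k+a)/2\}$, so
\begin{equation}\label{eq:steps}
  0\le\frac1{\eta_{k+1}}-\frac1{\eta_k}\le\frac12,\qquad\quad
  \frac{k+a}{2}\le\frac1{\eta_k}\le c+\max\Big\{1,\frac{k+1}{2}\Big\}.
\end{equation}

\subsection{Primal convergence}
\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Line search does at least as well as the step $\gamma_k$. So in both
variants~\eqref{eq:curv} gives
\[
  f(x^{(k+1)})\le f(x^{(k)})-\gamma_k\sum_{i\in S_k}g^{(i)}(x^{(k)})
  +\gamma_ke_k+\frac{\gamma_k^2}{2}C_f^{(S_k)}.
\]
Given $\cF_k$, each block lies in $S_k$ with probability $\alpha$. Taking
expectations and using~\eqref{eq:approx},
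\begin{equation}\label{eq:descent}
  h_k-h_{k+1}\ge\eta_kg_k-\tfrac12Q\eta_k^2.
\end{equation}
Compare $h_k$ with the envelope
\[
  b_k=Q\eta_k+\frac{ch_0}{k+c}\le\frac{aC}{k+a}.
\]
By~\eqref{eq:steps} we have $\eta_k-\eta_{k+1}\le\eta_k^2/2$ and
$1/(k+c+1)\le\eta_k$. Hence the envelope obeys the reverse inequality,
\[
  b_k-b_{k+1}\le\tfrac12Q\eta_k^2+\eta_k\frac{ch_0}{k+c}
  =\eta_kb_k-\tfrac12Q\eta_k^2.
\]
Subtract this from~\eqref{eq:descent}. The curvature terms cancel, and the slack
$r_k=b_k-h_k$ satisfies
\begin{equation}\label{eq:slack}
  r_{k+1}-r_k\ge\eta_k(g_k-b_k).
\end{equation}
Since $g_k\ge h_k$, we get $r_{k+1}\ge(1-\eta_k)r_k$. As $r_0=Q\eta_0\ge0$,
every $r_k$ is nonnegative, that is, $h_k\le b_k$.
\end{proof}

\subsection{Convergence of the duality gap}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The weights $w_k=k/\eta_k$ increase from $w_0=0$, and $r_k\ge0$.
So~\eqref{eq:slack} gives $k(g_k-b_k)\le w_kr_{k+1}-w_{k-1}r_k$. Sum over $k$,
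then use $r_{K+1}\le b_{K+1}$ and~\eqref{eq:steps}:
\[
  \sum_{k=1}^Kkg_k\le\sum_{k=1}^Kkb_k+\frac{Kb_{K+1}}{\eta_K}
  \le3KQ+Kch_0\,\frac{K+1+1/\eta_K}{K+1+c}
  \le\frac32K(2Q+ch_0).
\]
The second inequality uses $k\eta_k\le2$, $\eta_{K+1}\le\eta_K$ and
$\frac{k}{k+c}\le\frac{K+1}{K+1+c}$. The third uses $1/\eta_K\le c+(K+1)/2$.
Finally, a minimum is at most a weighted average.
\end{proof}

\begin{remark}\label{rem:warm}
If $h_0\le Q\eta_0=n(1+\delta)C_f^\tau/\tau$, the envelope $b_k=Q\eta_k$ already
has $r_0\ge0$. Both proofs then go through with the terms containing $ch_0$
deleted.
\end{remark}

\subsection{Convergence with delayed updates}
Condition~\eqref{eq:lip} bounds the response of one block of the gradient to an
arbitrary move. We need its transpose, which bounds the response of the whole
gradient to moves of single blocks.

\begin{lemma}\label{lem:swap}
For all $x,y\in\cM$ and $u\in\cM-\cM$,
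\[
  \ip{u}{\nabla f(x)-\nabla f(y)}\le L\norm{u}\sum_{i=1}^n\norm{x_{[i]}-y_{[i]}}.
\]
\end{lemma}
\begin{proof}
By continuity we may take $x$ and $y$ in the relative interior of $\cM$. Then
$x+\epsilon u$ and $y+\epsilon u$ lie in $\cM$ for small $\epsilon>0$. With
$v=x-y$,
\begin{multline*}
  [f(x+\epsilon u)-f(x)]-[f(y+\epsilon u)-f(y)]\\
  =\int_0^1\ip{v}{\nabla f(y+\theta v+\epsilon u)-\nabla f(y+\theta v)}\,d\theta
  \le\epsilon L\norm{u}\sum_i\norm{v_{[i]}},
\end{multline*}
where we applied~\eqref{eq:lip} to each block of $v$. Divide by $\epsilon$ and
let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Condition on $\cF_k$, fix $d\le k/2$, and write $x=x^{(k)}$ and $y=x^{(k-d)}$.
Let $s_{(i)}$ and $s'_{(i)}$ solve~\eqref{eq:oracle} at $y$ and at $x$,
respectively. Then $\ip{s_{[i]}-s'_{[i]}}{\nabla f(y)}\le0$. So an answer for
block $i$ with delay $d$ contributes to $e_k$ the amount
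\[
  \ip{s_{[i]}-s'_{[i]}}{\nabla f(x)}\le
  \omega_i(d):=\max_{u\in\cM-\cM}\ip{u_{[i]}}{\nabla f(x)-\nabla f(y)}.
\]
Between $y$ and $x$ there are $d\tau$ block updates. Each has length at most
$2\gamma_kD^1$, because $\gamma_t\le2\gamma_k$ for $t\ge k/2$. Since $\cM-\cM$
is a product set, Lemma~\ref{lem:swap} gives
\[
  \sum_{i=1}^n\omega_i(d)=\max_{u\in\cM-\cM}\ip{u}{\nabla f(x)-\nabla f(y)}
  \le LD^n\cdot d\tau\cdot2\gamma_kD^1.
\]
Block $i$ appears in $S_k$ with delay $d$ with probability $\alpha p_k(d)$.
Therefore
\[
  \E[e_k\mid\cF_k]\le\alpha\sum_dp_k(d)\sum_{i=1}^n\omega_i(d)
  \le2\gamma_k\tau LD^1\cdot\alpha\kappa D^n
  =\frac{\gamma_k}{2}\cdot4\tau LD^1\Delta,
\]
which proves~\eqref{eq:delta}.

It remains to compare diameters. For $j\le n$, the vector $(j/n)u$ is the
average of $u_{[S]}$ over $|S|=j$, so $(j/n)D^n\le D^j$. For $j>n$ we have
$D^j=D^n$. In both cases
\[
  \frac jn\,D^n\le\max\Big\{1,\frac jn\Big\}\,D^j.
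\]
Taking $j=\tau$ gives the first bound on $\Delta$. Taking $j=\varkappa\tau$ and
then expectations gives the second.
\end{proof}

\section{Proofs of other technical results}
The material below justifies the repairs to the original statements. It is not
used in Appendix~\ref{app:conv}.

\paragraph{The coefficient of the initial error.}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $C_f^\tau=0$, $h_0=1$ and $g=f$ on $\cM$, so $C=\rho'$. After $k$
iterations at most $k\tau$ coordinates have changed, whence
$g_k=h_k\ge1-k\alpha$. The bound of Theorem~\ref{thm:primal} thus forces
\[
  \rho'\ge(1-k\alpha)\Big(1+\frac{\tau k\alpha}{2}\Big)\qquad
  \text{for all }k\ge0.
\]
At $k=1$ the right side is $1+\alpha\big(\frac{\tau}{2}(1-\alpha)-1\big)$, which
proves the first claim.

Now let $k$ be a positive integer nearest to $1/(2\alpha)$. Then
$|k\alpha-\frac12|\le\alpha/2$, so
\[
  k\alpha(1-k\alpha)\ge\frac{1-\alpha^2}{4}\ge\frac{1-\alpha}{4}.
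\]
This gives $\rho'\ge\tau(1-\alpha)/8$. Together with $\rho'\ge1$, from iteration
$0$, it yields $\rho'\ge\rho/4$. The bound of Theorem~\ref{thm:gap} at $K=k$
forces $1-k\alpha\le6\rho'/(\tau k\alpha)$, and so
$\rho'\ge\tau(1-\alpha)/24$.
\end{proof}

\paragraph{The Lipschitz constant.}
\begin{example}\label{ex:lip}
The formula displayed in~\citep{wang2016} makes $L^1_{\norm{\cdot}}$ the
supremum of
\[
  \frac{f(y)-f(x)-\ip{y-x}{\nabla f(x)}}{\norm{y-x}^2}
\]
over pairs $x,y\in\cM$ that differ in one block. Take $\tau=n\ge5$,
$\cM=[-1,1]^n$, $f(x)=\frac12(\sum_ix_i)^2$ and the Euclidean norm. The supremum
is $\frac12$, and $D^1=2$ and $D^n=2\sqrt n$.

Let $\varkappa$ be uniform on $\{0,1\}$, and start from the all-ones vector
$\mathbf 1$. Iterations $0$ and $1$ admit no delay and have step size $1$, so
$x^{(1)}=-\mathbf 1$ and $x^{(2)}=\mathbf 1$. At iteration $2$ each answer is
delayed with probability $\frac12$. A delayed answer is $+1$ instead of $-1$ and
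contributes $2n$ to $e_2$. Hence $\E e_2=n^2$. With
$L^1_{\norm{\cdot}}=\frac12$, the original bound would give
\[
  \E e_2\le2\gamma_2\kappa\tau L^1_{\norm{\cdot}}D^1D^\tau\le2n^{3/2}<n^2.
\]
The constant must therefore account for the interaction between blocks, as
\eqref{eq:lip} does. In this example~\eqref{eq:lip} holds with $L=\sqrt n$.
\end{example}

\end{document}
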